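# On the Computational Price of Volume Minimization in Conformal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Bars and Humbert (2025) showed that minimizing an empirical quantile of the absolute error before calibration gives intervals whose length converges to the oracle length. Their result requires an exact solution of a nonconvex problem. We study how much of it survives when computation is limited, for affine predictors and $d$ Gaussian covariates. With $n=d^\beta$ observations, we show that statistical query methods must exceed the oracle length by a fraction $(\pi-o(1))/(2\sqrt{\beta\log\beta})$, where the $o(1)$ refers to large $\beta$. This holds for prediction sets of any shape, although the exact minimizer has vanishing excess length for every $\beta>1$. We then introduce `Sp-EffOrt`, a split conformal method that runs in cubic time and attains this bound, including its constant. Finally, under a standard lattice assumption, no polynomial-time method has an excess length that decays polynomially in $n$ with a prefactor polynomial in $d$.

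## 1 Introduction

Given a sample from the law of $(X,Y)\in\mathbb R^d\times\mathbb R$, Conformal Prediction (CP) returns a set-valued function $C$ with
$$\mathbb P(Y\in C(X))\ge1-\alpha. \tag{1}$$
Among such functions, one wants a small volume
$$V(C)=\mathbb E_X[\lambda(C(X))], \tag{2}$$
where $\lambda$ is the Lebesgue measure. The method `EffOrt` of Le Bars and Humbert (2025) satisfies (1), and its volume approaches that of the shortest band centered in a class $\mathcal F$. For affine functions, their Theorem 1 bounds the excess by $O((d\log n/n)^{\gamma/2})$, where $\gamma$ is a regularity exponent.

That theorem concerns a global minimizer, whereas their implementation runs gradient descent. It is natural to ask whether the theorem can be strengthened to cover some efficient algorithm. We give a negative answer for Gaussian covariates, as used in their synthetic experiments, and quantify the loss by
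$$\varepsilon_\beta=\frac{\pi}{2\sqrt{\beta\log\beta}},\qquad n=d^\beta .$$

### 1.1 Main contributions

- In Section 3, we prove a **lower bound for prediction sets of any shape**: statistical query methods lose a factor $1+(1-o(1))\varepsilon_\beta$ in volume. The hard distributions satisfy all the assumptions of Le Bars and Humbert.
- The same construction gives a **lower bound for all polynomial-time methods**, provided worst-case lattice problems are hard for quantum algorithms.
- In Section 4, we give a **polynomial-time method with the matching constant**. Thus the sample size at which a length ratio $1+\varepsilon$ becomes tractable, in the sense of these results, is
$$d^{\,(\pi^2/8+o(1))/(\varepsilon^2\log(1/\varepsilon))}.$$

## 2 Background

### 2.1 Preliminaries on Split Conformal Prediction

Write $Q(q;S)$ for the $q$-quantile of $S$ and $\widehat Q$ for its empirical version. Split CP (Papadopoulos et al., 2002) fits $\hat f$ on one part of the data. On $n_c$ other points it computes
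$$\hat t=\widehat Q\big((1-\alpha)(n_c+1)/n_c;\{|Y_i-\hat f(X_i)|\}\big).$$
The interval $[\hat f(x)-\hat t,\hat f(x)+\hat t]$ satisfies (1). `EffOrt` chooses $\hat f$ by minimizing the empirical $(1-\alpha)$-quantile of the absolute error (QAE) over $\mathcal F$.

### 2.2 Problem statement

Fix $\alpha\in(0,1/2)$ and $B\ge2$. Let
$$\mathcal F=\{x\mapsto\langle w,x\rangle+b:\ \|w\|\le B,\ |b|\le B\},\qquad t^*=\min_{f\in\mathcal F}Q(1-\alpha;|Y-f(X)|).$$
The oracle length is $2t^*$. The data are i.i.d.

**Assumption 1** *(Gaussian design and regularity).* $X\sim\mathcal N(0,I_d)$, the law of $Y$ is atomless, and $1/B\le t^*\le B$. For all $f\in\mathcal F$ and $q_1,q_2\in[1-\alpha-r,1-\alpha+r]$,
$$\big|Q(q_1;|Y-f(X)|)-Q(q_2;|Y-f(X)|)\big|\le L|q_1-q_2|^\gamma .$$

The constants $L>0$, $\gamma\in(0,1]$ and $r\in(0,\alpha/2]$ do not depend on $d$. The displayed condition is the regularity condition of Le Bars and Humbert, with uniform constants. No linear model is assumed.

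Write $P(C)=P(Y\in C(X))$. We call $C$ **$\varepsilon$-efficient** for $P$ if
$$P(C)\ge1-\alpha-\varepsilon^2\qquad\text{and}\qquad V(C)\le(1+\varepsilon)\,2t^* .$$
The slack $\varepsilon^2$ absorbs the fluctuations of calibration and only strengthens our lower bounds. For fixed $\varepsilon>0$ and $\beta>1$, the output of `EffOrt` with an even split is $\varepsilon$-efficient with probability tending to one as $d\to\infty$.

A **statistical query (SQ) method with sample size $n$** adaptively submits square-integrable functions $\phi(x,y)$. An oracle returns each mean $\mathbb E_P\phi$ with an error of at most $\sqrt{\mathrm{Var}_P(\phi)/n}$. This is a strong version of the model of Feldman et al. (2017). It describes procedures built from averages, such as gradient descent followed by a quantile search.

### 2.3 Related work

**Efficient conformal prediction.** Yao et al. (2025) bound the length of intervals trained by stochastic gradient descent in well-specified models. Gao et al. (2025a) compute near-optimal unions of intervals, given an estimate of the conditional distribution. Gao et al. (2025b) prove hardness for a high-dimensional response when the output must be a ball. QAE minimization extends the least median of squares of Rousseeuw (1984), and is NP-hard on worst-case data (Bernholt, 2005). These hardness results do not cover Gaussian covariates or unrestricted output sets.

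**Computational limits with Gaussian covariates.** Agnostic learning of halfspaces has SQ complexity $d^{\Theta(1/\varepsilon^2)}$ (Diakonikolas et al., 2021b). The closest regression result we know is by Diakonikolas et al. (2026). They prove an SQ bound of the same form for estimating a slope from contaminated responses. A short prediction set need not identify a slope, so that bound does not apply here. Our exponent is also smaller by a logarithm, and we find its leading constant.

**Techniques we borrow.** Hiding a direction by moment matching is due to Diakonikolas et al. (2017). Periodic labels come from Bruna et al. (2021), and were applied to agnostic learning by Tiegel (2023) and Diakonikolas et al. (2023). Our spectral step follows Diakonikolas et al. (2021a) and Damian et al. (2024, 2025). Passing from moments to probabilities by Fourier smoothing appears in Diakonikolas et al. (2010). To obtain the constant, we use Beurling's extremal function (Vaaler, 1985).

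## 3 Lower bounds on the excess volume

### 3.1 A short interval hidden in a comb

An interval whose endpoints sit on teeth of a comb with period $\tau$ captures the same mass as an interval longer by $\tau$ captures under a flat density. We let such a comb slide with a hidden projection of $X$.

Fix $\kappa\in(0,1/10)$. Let $\Pi$ be a trigonometric polynomial of period one with
$$\int_0^1\Pi=1,\qquad \Pi\ge\kappa/2,\qquad\int_{|x|\le1/2-\kappa}\Pi\le\kappa .$$
A mixture of a constant and a Fejér kernel centered at $1/2$ works. For a large integer $k$, set $R=(1-3\kappa)/\sqrt{\log k}$. Let $\tau$ be the largest reciprocal of an integer with $2\pi R/\tau\ge(1+\kappa)\sqrt{2k}$. Then
$$\frac\tau2\sim\frac{1-3\kappa}{1+\kappa}\cdot\frac{\pi}{\sqrt{2k\log k}}. \tag{3}$$
Put $v_0=2-2\kappa\tau$ and $a=\alpha/(4-v_0)$, so that $\alpha/4\le a<1/4$.

Let $\widetilde\Pi(y,z)$ be any measurable real function such that
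$$\int_{-2}^2\widetilde\Pi(y,z)\,dy=4\ \text{ for all }z,\qquad\sup_{y,z}\Big|\widetilde\Pi(y,z)-\Pi\Big(\frac{y-Rz}\tau\Big)\Big|=O(1/k). \tag{4}$$
For a unit vector $u$, define $P_u$ by drawing $X\sim\mathcal N(0,I_d)$ and then $Y$ from the density
$$p(y\mid z)=\frac{1-4a}{2\kappa}\mathbf 1\{|y|\le\kappa\}+a\,\widetilde\Pi(y,z)\mathbf 1\{|y|\le2\},\qquad z=\langle u,X\rangle. \tag{5}$$
Replacing $\widetilde\Pi$ by $1$ gives a density $p_0(y)$ and a law $P_0$ under which $X$ and $Y$ are independent.

**Proposition 1.** *For $k$ large enough, the following hold for all $d$ and $u$.*

1. *$P_u$ satisfies Assumption 1 with $\gamma=1$, $r=\alpha/2$ and $L=16B^2/(\alpha^2\kappa)$. Its oracle length is at most $v_0-(1-4\kappa)\tau$.*
2. *Every prediction set satisfies $P_0(C)\le1-\alpha+a(V(C)-v_0)$.*
3. *If $C$ is $\varepsilon$-efficient for $P_u$ and $\varepsilon\le(1-5\kappa)\tau/2$, then $P_u(C)-P_0(C)\ge a\kappa\tau/2$.*

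The proof is in Appendix A.1. By the last point, finding a short set requires detecting a dependence between $X$ and $Y$.

### 3.2 Statistical query methods

**Theorem 1.** *For every $\nu\in(0,1)$ there are $L$ and $\beta_0$ such that, for each $\beta\ge\beta_0$, the following holds with some $\theta>0$. Consider a randomized SQ method with sample size $n=\lfloor d^\beta\rfloor$ that makes at most $\exp(d^\theta)$ queries and returns any measurable $\widehat C$. Let $\mathcal P_d$ be the set of laws satisfying Assumption 1 with this $L$, $\gamma=1$ and $r=\alpha/2$. There is an oracle for which, as $d\to\infty$:*

1. *For some $P\in\mathcal P_d$, the probability that $\widehat C$ is $(1-\nu)\varepsilon_\beta$-efficient is $o(1)$.*
2. *If the method satisfies (1) on $\mathcal P_d$, then for large $d$ some $P\in\mathcal P_d$ has*
$$\mathbb E\,V(\widehat C)\ge\big(1+(1-\nu)\varepsilon_\beta\big)\,2t^*.$$

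*Proof sketch - Details in Appendix A.2.* Take $k=\lceil2\beta\rceil$.

*Step 1:* All nonzero frequencies of the comb in the variable $z$ are at least $(1+\kappa)\sqrt{2k}$ in absolute value. An exponentially small correction makes such waves exactly orthogonal to the polynomials of degree at most $k$.

*Step 2:* The centered likelihood ratios of different directions are then nearly orthogonal, so each query can expose only a few directions. For all others, the method behaves as under $P_0$, and Proposition 1 applies. ∎

Reducing $n$ only weakens a method. Hence no polynomial sample size gives these methods a vanishing excess volume.

### 3.3 Extension to all polynomial-time methods

Here a polynomial-time method uses $\mathrm{poly}(d)$ samples and time, and membership in its output can be decided in polynomial time.

**Theorem 2.** *Let $\gamma=1$, $r=\alpha/2$ and $L=320B^2/\alpha^2$. Suppose that a polynomial-time method returns a $\frac1{4\sqrt{d\log d}}$-efficient set with probability at least $2/3$ for every law satisfying Assumption 1. Then the decision version of the shortest vector problem (GapSVP) in $d$-dimensional lattices can be approximated within $\widetilde O(d^2)$ in quantum polynomial time.*

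The proof is in Appendix A.3. If this lattice problem is hard, no polynomial-time split conformal method has an excess volume bound of the form $\mathrm{poly}(d)\,(n_\ell^{-c}+n_c^{-c})$, where $c>0$ and $n_\ell$ is the size of the learning set. This holds for any score function.

## 4 A polynomial-time method with the matching constant

### 4.1 The cost of a direction that moments cannot see

Let $h_j$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. If a Gaussian variable looks independent of a label up to degree $k$, we can replace it by an independent copy after slightly widening every interval.

**Proposition 2.** *Fix $\kappa\in(0,1)$ and an integer $N\ge1$. For every large $k$ there is $\zeta\in(0,1]$ with the following property. Let $Z\sim\mathcal N(0,1)$, and let $\Lambda$ be a random variable with at most $3k^2$ values such that*
$$|\mathbb E[h_j(Z)\mathbf 1\{\Lambda=l\}]|\le\zeta\qquad\text{for all }l\text{ and }1\le j\le k.$$
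*Let $Z'\sim\mathcal N(0,1)$ be independent of $\Lambda$. Then for any compact, possibly empty, intervals $I_l$,*
$$\mathbb P(Z\in I_\Lambda)\le\mathbb P\big(Z'\in I_\Lambda+[-\omega,\omega]\big)+k^{-N},\qquad\omega=\frac{(1+\kappa)\pi}{\sqrt{2k}}.$$

The proof is in Appendix A.4.

### 4.2 `Sp-EffOrt`: a spectral learning step

Given $\beta$ and $\nu\in(0,1)$, set $k=\lceil2\beta\rceil-2$, $N=\lceil1/\gamma\rceil$ and $\eta=k^{-N}$. Take $\zeta$ and $\omega$ from Proposition 2 with $\kappa=\nu/2$. Put
$$D=\lceil8/\zeta^2\rceil,\qquad\sigma=\frac{\zeta}{2k^2\sqrt D},\qquad J=\lceil B^2/\sigma^2\rceil+1 .$$
None of these numbers depends on $d$.

For a slope $w$, define the rounded residual $\Lambda_w=\lfloor k(Y-\langle w,X\rangle)\rfloor$ if $|Y-\langle w,X\rangle|\le k$, and $\Lambda_w=\infty$ otherwise. Let $\mathbf H_j(x)$ be the symmetric tensor with $\langle\mathbf H_j(x),u^{\otimes j}\rangle=h_j(\langle u,x\rangle)$ for all unit $u$. View $T_{l,j}=\mathbb E[\mathbf H_j(X)\mathbf 1\{\Lambda_w=l\}]$ as a $d\times d^{j-1}$ matrix, and set
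$$M(w)=\sum_l\sum_{j=1}^kT_{l,j}T_{l,j}^\top .$$
Its estimate $\widehat M(w)$ is the symmetric part of $\sum_{l,j}\widehat T_{l,j}\widehat T_{l,j}'^{\top}$, where the two factors are empirical means over independent batches.

Split the sample into $2J+2$ batches of equal size. The method has three steps.

1. Start from $\mathcal W_0=\{0\}$. For $i=1,\dots,J$, use two fresh batches to form $\mathcal W_i$. It consists of all $w\pm\sigma v$, where $w\in\mathcal W_{i-1}$ and $v$ is one of the $D$ leading unit eigenvectors of $\widehat M(w)$.
2. On a fresh batch, minimize the empirical QAE of level $1-\alpha+2\eta$ over all slopes in $\bigcup_i\mathcal W_i$ and all real intercepts. For each slope, this is a shortest-interval search among the sorted residuals.
3. Calibrate the minimizer on the last batch, as in Section 2.1.

### 4.3 Theoretical analysis

**Theorem 3.** *Fix $L,\gamma,r$ and $\nu\in(0,1)$. For every large enough $\beta$, `Sp-EffOrt` with $n=\lfloor d^\beta\rfloor$ uses $O(n^3)$ arithmetic operations, and:*

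1. *Its output satisfies (1) for every distribution.*
2. *Its output is $(1+\nu)\varepsilon_\beta$-efficient with probability tending to one as $d\to\infty$, uniformly under Assumption 1.*

*Proof sketch - Details in Appendix A.5.*

*Step 1:* As long as the moments detect the direction from $w$ to the oracle slope, one child of $w$ is closer to that slope. So for some candidate, the remaining error is either tiny or undetected. Call its norm $R$.

*Step 2:* By Proposition 2, this error can be replaced by a random intercept, at a cost $R\omega$ in half-length.

*Step 3:* Two disjoint bands cannot both have coverage above $1/2$. If $R$ is noticeably larger than $t^*/\sqrt{\log k}$, the random intercept is often poor, so the best intercept is good enough without widening. Otherwise the relative cost is at most about $\omega/\sqrt{\log k}$. ∎

Theorems 1 and 3 show that the constant in $\varepsilon_\beta$ is the threshold, and that it does not depend on $\alpha$ or $\gamma$.

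**Remark 1** *(Scope).* The sharp lower bound concerns SQ methods, and its $L$ grows as $\nu\to0$. `Sp-EffOrt` uses the samples themselves, and we do not claim that it is an SQ method with the same $n$. Appendix B obtains the same threshold for low-degree tests, the usual model for spectral methods. The constant in $O(n^3)$ grows very quickly with $\beta$, so the method is not meant for practice.

## 5 Conclusion

The guarantee of `EffOrt` cannot be transferred to an efficient method, even with Gaussian covariates, unless lattice problems are easy for quantum algorithms. With $d^\beta$ observations, SQ methods lose a fraction of about $\pi/(2\sqrt{\beta\log\beta})$ in length, and a polynomial-time method with constant-width intervals loses no more. Adaptive widths and unions of intervals do not avoid this loss. It remains open whether the sharp constant follows from a worst-case hardness assumption.

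## References

- Bernholt, T. (2005). Robust estimators are hard to compute. Technical report, Universität Dortmund.
- Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. *STOC*.
- Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
- Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint.
- Diakonikolas, I., Kane, D., and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *FOCS*.
- Diakonikolas, I., Kane, D., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., and Zarifis, N. (2021a). Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*.
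- Diakonikolas, I., Kane, D., Pittas, T., and Zarifis, N. (2021b). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.
- Diakonikolas, I., Kane, D., and Ren, L. (2023). Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. *ICML*.
- Diakonikolas, I., Gao, C., Kane, D., Pensia, A., and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.
- Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*.
- Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025a). Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658.
- Gao, C., Shan, L., Srinivas, V., and Vijayaraghavan, A. (2025b). Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723.
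- Le Bars, B. and Humbert, P. (2025). On volume minimization in conformal regression. arXiv:2502.09985.
- Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002). Inductive confidence machines for regression. *ECML*.
- Rousseeuw, P. (1984). Least median of squares regression. *JASA*.
- Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions*. Princeton University Press.
- Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*.
- Vaaler, J. (1985). Some extremal functions in Fourier analysis. *Bull. AMS*.
- Yao, Y., He, L., and Gastpar, M. (2025). Non-asymptotic analysis of efficiency in conformalized regression. arXiv:2510.07093.

# Appendix

## A Proofs of main results

Throughout, $Z\sim\mathcal N(0,1)$ has density $\varphi$. We first recall classical facts about the Hermite functions $\psi_j(x)=\pi^{-1/4}h_j(\sqrt2x)e^{-x^2/2}$ (see Thangavelu, 1993). They are orthonormal in $L^2(\mathbb R)$, bounded by one, and satisfy $\int x^2\psi_j^2=j+1/2$. Their Fourier transform and Mehler's formula read, for $s>0$,
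$$\int e^{i\xi x}\psi_j(x)\,dx=\sqrt{2\pi}\,i^j\psi_j(\xi),\qquad\sum_je^{-2sj}\psi_j(x)^2=\frac{e^{-x^2\tanh s}}{\sqrt{\pi(1-e^{-4s})}} .$$

The next lemma places the cutoff between visible and invisible frequencies at $\sqrt{2k}$. Both of our bounds rest on it.

**Lemma 1.** *For $\kappa\in(0,1)$ there are $c,C>0$ such that, for all $k\ge1$:*

*(a) If $|\xi|\le(1-\kappa)\sqrt{2k}$, there is a polynomial $q_\xi$ of degree at most $k$, with coefficients continuous in $\xi$, such that $\mathbb E|e^{i\xi Z}-q_\xi(Z)|\le Ce^{-ck}$.*

*(b) If $|\xi|\ge(1+\kappa)\sqrt{2k}$, there is a function $\rho_\xi$ with $\|\rho_\xi\|_\infty\le Ce^{-ck}$ and $\rho_{-\xi}=\overline{\rho_\xi}$, such that $\mathbb E[(e^{i\xi Z}-\rho_\xi(Z))q(Z)]=0$ for every polynomial $q$ of degree at most $k$.*

*Proof.* (a) The Hermite generating function gives
$$e^{i\xi x}=\sum_jc_jh_j(\sqrt2x),\qquad c_j=e^{-\xi^2/4}\frac{(i\xi/\sqrt2)^j}{\sqrt{j!}} .$$
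Let $q_\xi$ be the sum over $j\le k$, and put $\mu=\xi^2/2$. For $j>k$ we have $\mu/j\le1-\kappa$, so
$$|c_j|^2=\frac{e^{-\mu}\mu^j}{j!}\le\Big(\frac\mu je^{1-\mu/j}\Big)^j\le\big((1-\kappa)e^\kappa\big)^j.$$
Cauchy–Schwarz with weight $1+x^2$ gives $\|\psi_j\|_1\le\sqrt{\pi(j+3/2)}$, and hence $\mathbb E|h_j(\sqrt2Z)|\le\sqrt{j+2}$. Since $(1-\kappa)e^\kappa<1$, summing over $j>k$ proves (a).

(b) Set $\rho_\xi(x)=\sqrt{2\pi}\sum_{j\le k}i^j\psi_j(\xi)\psi_j(x)$. Then $\int(e^{i\xi x}-\rho_\xi(x))\psi_j(x)\,dx=0$ for $j\le k$. This gives the orthogonality, because $q\varphi$ is a combination of $\psi_0,\dots,\psi_k$. Choose $s>0$ with $(1+\kappa)\tanh s>s$. For $j\le k$, Mehler's formula gives
$$\psi_j(\xi)^2\le C_s\exp\big(2sk-2(1+\kappa)k\tanh s\big),$$
which proves the bound on $\rho_\xi$. The symmetry follows from the parity of $\psi_j$. ∎

### A.1 Proof of Proposition 1

**Step 1: the oracle length.** By (4), $\widetilde\Pi\ge\kappa/4$ for large $k$, so (5) is a density. Note that $1/k=o(\tau)$.

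Take $f(x)=R\langle u,x\rangle$ and $t_1=1-(1/2-\kappa)\tau$. When $|Rz|\le1-2\kappa$, the interval $[Rz-t_1,Rz+t_1]$ contains $[-\kappa,\kappa]$ and lies in $[-2,2]$. Since $1/\tau$ is an integer,
$$\int_{-t_1}^{t_1}\Pi(e/\tau)\,de=2-\tau\int_{|x|\le1/2-\kappa}\Pi\ \ge\ 2-\kappa\tau .$$
Moreover, $\mathbb P(|RZ|>1-2\kappa)\le2k^{-\frac12(\frac{1-2\kappa}{1-3\kappa})^2}=o(\tau)$. The miscoverage is therefore at most
$$a(2+\kappa\tau)+o(\tau)=\alpha-a\kappa\tau+o(\tau)\le\alpha.$$
Thus $2t^*\le2t_1=v_0-(1-4\kappa)\tau$, and in particular $t^*\le1$.

For every $z$, an interval of length one misses a mass of at least $3a-o(1)>\alpha$. Hence $t^*\ge1/2$.

**Step 2: regularity.** Fix $f\in\mathcal F$ and let $S=|Y-f(X)|$. Its density at $s>0$ is at least $(a\kappa/4)\pi_s$, where $\pi_s=\mathbb P(s-2\le|f(X)|\le s+2)$.

Let $s$ lie between the quantiles of $S$ of orders $1-3\alpha/2$ and $1-\alpha/2$. Since $|Y|\le2$, both $\{|f(X)|\le s+2\}$ and $\{|f(X)|\ge s-2\}$ have probability at least $\alpha/2$. Let $W$ be $|f(X)|-s$ clipped to $[-2,2]$. The Gaussian Poincaré inequality gives $\mathrm{Var}(W)\le B^2\pi_s$.

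If $\pi_s\le\alpha/4$, then $W$ takes each of the values $\pm2$ with probability at least $\alpha/4$, so $\mathrm{Var}(W)\ge2\alpha$. Whether or not this case occurs, $\pi_s\ge\alpha/B^2$. The density of $S$ is thus at least $\alpha^2\kappa/(16B^2)$ on this range, which proves point 1.

**Step 3: comparison with $P_0$.** We have $P_0(C)\le1-4a+aV(C)$, which is point 2. Under the conditions of point 3, $V(C)\le2t^*+2\varepsilon\le v_0-\kappa\tau$. Therefore $P_u(C)-P_0(C)\ge a\kappa\tau-\varepsilon^2\ge a\kappa\tau/2$. ∎

### A.2 Proof of Theorem 1

Take $\kappa=\nu/10$, $k=\lceil2\beta\rceil$ and $\theta=1/(4k+4)$, so that $n\le d^{k/2}$. Take $L$ from Proposition 1. By (3), $(1-\nu)\varepsilon_\beta\le(1-5\kappa)\tau/2$ for large $\beta$.

**Step 1: matching moments.** Write $\Pi(x)=1+\sum_{j\ne0}b_je^{2\pi ijx}$, a finite sum. With $\xi_j=-2\pi jR/\tau$, define
$$\widetilde\Pi(y,z)=1+\sum_{j\ne0}b_je^{2\pi ijy/\tau}\big(e^{i\xi_jz}-\rho_{\xi_j}(z)\big).$$
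By Lemma 1(b), and because $1/\tau$ is an integer, this function is real and satisfies (4).

For $|y|\le2$, let $g(z,y)=p(y\mid z)/p_0(y)-1$. This function is bounded, satisfies $1+g\ge\kappa/4$, and is orthogonal in $z$ to $h_0,\dots,h_k$ for every $y$. Put $g_u(x,y)=g(\langle u,x\rangle,y)$ and $K=\mathbb E_0g_u^2$. Recall that $\mathbb E[h_i(\langle u,X\rangle)h_j(\langle v,X\rangle)]=\mathbf 1\{i=j\}\langle u,v\rangle^j$. Expanding $g$ in Hermite polynomials gives
$$|\mathbb E_0[g_ug_v]|\le K|\langle u,v\rangle|^{k+1}. \tag{6}$$

**Step 2: one query exposes few directions.** Independent uniform unit vectors satisfy $\mathbb P(|\langle u,v\rangle|>s)\le2e^{-ds^2/2}$. By a union bound, for large $d$ there is a set $\mathcal U$ of at least $\exp(d^{2\theta}/5)$ unit vectors with pairwise $|\langle u,v\rangle|\le d^{\theta-1/2}$.

Say that $\phi$ *exposes* $u$ if $|\mathbb E_u\phi-\mathbb E_0\phi|>\sqrt{\mathrm{Var}_u(\phi)/n}$. A query with zero variance under $P_0$ exposes nothing, so assume $\mathbb E_0\phi=0$ and $\mathbb E_0\phi^2=1$. Then $\mathrm{Var}_u(\phi)\ge\kappa/4$, and each exposed $u$ has $|\mathbb E_0[\phi g_u]|^2>\kappa/(4n)$.

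Suppose that $m$ elements of $\mathcal U$ are exposed. Sum their $g_u$ with the signs of $\mathbb E_0[\phi g_u]$. Cauchy–Schwarz and (6) give
$$\frac{m^2\kappa}{4n}\le K\big(m+m^2d^{-k/2-1/4}\big).$$
Hence $m\le8Kn/\kappa$ for large $d$.

**Step 3: conclusion.** The oracle answers $\mathbb E_0\phi$ whenever this is allowed, and gives the exact mean otherwise. Fix the randomness of the method. Run it with all answers equal to $\mathbb E_0\phi$, and call its output $C$. Add $\mathbf 1\{y\in C(x)\}$ to its list of queries.

By Step 2, these queries expose only a fraction $o(1)$ of $\mathcal U$. For every other $u$, the method returns $C$ under $P_u$, and $P_u(C)\le P_0(C)+n^{-1/2}$. By point 3 of Proposition 1, $C$ is not $(1-\nu)\varepsilon_\beta$-efficient for large $d$. Averaging over the randomness and over $u\in\mathcal U$ proves the first claim.

If the method satisfies (1), the same average and point 2 of Proposition 1 give
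$$1-\alpha\le\mathbb EP_0(\widehat C)+o(1)\le1-\alpha+a\big(\mathbb EV(\widehat C)-v_0\big)+o(1).$$
So some $u$ has $\mathbb EV(\widehat C)\ge v_0-o(1)\ge2t^*+(1-5\kappa)\tau$. Since $t^*\le1$, the second claim follows. ∎

### A.3 Proof of Theorem 2

We use the main theorem of Bruna et al. (2021), rescaled to standard Gaussian covariates.

> Let $\Gamma\ge\sqrt d$ be polynomially bounded. Consider samples $(X,\Theta)$ with $X\sim\mathcal N(0,I_d)$. In the first case, $\Theta=\Gamma\langle u,X\rangle+e\bmod1$ for an unknown unit vector $u$ and independent $e\sim\mathcal N(0,d^{-2})$. In the second, $\Theta$ is uniform on $[0,1)$ and independent of $X$. A polynomial-time test between these cases yields a polynomial-time quantum algorithm for GapSVP with factor $\widetilde O(d^2)$.

Take $\kappa=1/20$, $k=20d$ and $\Gamma=R/\tau$. Then $\sqrt d\le\Gamma=O(\sqrt d)$. By (3), $(1-5\kappa)\tau/2\ge1/(4\sqrt{d\log d})$ for large $d$.

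Given $(X,\Theta)$, draw $Y$ from (5) with $\Pi(y/\tau-\Theta)$ in place of $\widetilde\Pi$. In the second case, $(X,Y)\sim P_0$. In the first, $(X,Y)\sim P_u$ with
$$\widetilde\Pi(y,z)=\mathbb E_e\,\Pi\big((y-Rz)/\tau-e\big).$$
This satisfies (4), because $\Pi$ is a fixed Lipschitz function and $\mathbb E|e|\le1/d$.

Let $P$ be the law of the transformed samples. Run the method on them, and estimate $P(\widehat C)-P_0(\widehat C)$ within $a\kappa\tau/5$. With probability $0.99$, this needs only $O(\tau^{-2})$ fresh samples and simulated draws from $P_0$. The difference is zero in the second case. In the first, it is at least $a\kappa\tau/2$ with probability at least $2/3$, by Proposition 1. Thresholding at $a\kappa\tau/4$ and repeating gives the required test. ∎

### A.4 Proof of Proposition 2

Let $\mathcal B_\xi$ be the entire functions of exponential type at most $\xi$ that are real and bounded on $\mathbb R$. Write $\mathbf 1_+=\mathbf 1_{[0,\infty)}$. After rescaling, Beurling's theorem (see Vaaler, 1985) provides $G_1\in\mathcal B_1$ with
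$$G_1\ge\mathbf 1_+,\qquad\int(G_1-\mathbf 1_+)=\pi .$$
Choose $\kappa'\in(0,1/2)$ with $(1+\kappa')/(1-2\kappa')<1+\kappa$. Set $\xi=(1-2\kappa')\sqrt{2k}$ and $m=4N+4$.

**Step 1: a majorant with fast decay.** We construct $G\in\mathcal B_1$, independent of $k$, such that
$$0\le G-\mathbf 1_+=O\big((1+|x|)^{-m}\big),\qquad\int(G-\mathbf 1_+)\le(1+\kappa')\pi. \tag{7}$$
For even $j$, let $\chi_j(x)=(\sin(x/j)/(x/j))^j$. It belongs to $\mathcal B_1$ and takes values in $[0,1]$. Set
$$G_0(x)=\frac{\int_{-\infty}^x\chi_{m+2}}{\int\chi_{m+2}}+A\big(\chi_m(x)+\chi_m(x+m\pi/2)\big).$$
The bracket is bounded above and below by positive multiples of $(1+|x|)^{-m}$. So $G_0$ has the first property in (7) when $A$ is large.

For $\delta>0$, consider $G_1(x)\chi_m(\delta x)+G_0(x)(1-\chi_m(\delta x))$. It lies in $\mathcal B_{1+\delta}$ and has the same property. Its excess integral tends to $\pi$ as $\delta\to0$, by dominated convergence. Fixing a small $\delta$ and dilating by $1+\delta$ gives $G$.

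**Step 2: its Gaussian mean.** For any real $s$,
$$\mathbb EG(\xi(Z-s))-\mathbb P(Z\ge s)=\frac1\xi\int(G-\mathbf 1_+)(x)\,\varphi(s+x/\xi)\,dx .$$
The region $|x|>\sqrt\xi$ contributes $O(\xi^{-m/2})=O(k^{-N-1})$. If $|s|>\xi^{1/4}$, so does the rest. If $|s|\le\xi^{1/4}$, then $\varphi$ varies by a factor $1+o(1)$ within distance $\xi^{-1/2}$ of $s$. The rest is then at most
$$(1+o(1))\frac{(1+\kappa')\pi}{\xi}\varphi(s)\le\mathbb P(s-\omega\le Z<s).$$

For $I_l=[a_l,b_l]$, let $F_l(z)=G(\xi(z-a_l))+G(\xi(b_l-z))-1$. For empty $I_l$, let $F_l=0$. We have shown that
$$F_l\ge\mathbf 1_{I_l},\qquad\mathbb EF_l(Z)\le\mathbb P\big(Z\in I_l+[-\omega,\omega]\big)+O(k^{-N-1}). \tag{8}$$

**Step 3: polynomial approximation.** Let $\delta_k=e^{-\sqrt k}$ and $\widetilde F_l(z)=F_l(z)\chi_2(\delta_kz)$. Then $\mathbb E|F_l(Z)-\widetilde F_l(Z)|=O(\delta_k^2)$ and $\|\widetilde F_l\|_1=O(1/\delta_k)$. By the Paley–Wiener theorem,
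$$\widetilde F_l(z)=\int_{|s|\le\xi+\delta_k}\mu_l(s)e^{isz}\,ds,\qquad\|\mu_l\|_\infty=O(1/\delta_k).$$
For large $k$, $\xi+\delta_k\le(1-\kappa')\sqrt{2k}$. Replace $e^{isz}$ by $q_s(z)$ from Lemma 1(a) and take the real part. This gives a polynomial $p_l$ of degree at most $k$ with $\mathbb E|F_l(Z)-p_l(Z)|=O(e^{-2\sqrt k})$. Its Hermite coefficients are bounded by a number $C_k$ that does not depend on the intervals. Therefore
$$\mathbb E[F_l(Z)\mathbf 1\{\Lambda=l\}]\le\mathbb P(\Lambda=l)\,\mathbb EF_l(Z)+O(e^{-2\sqrt k})+kC_k\zeta .$$
Sum over the at most $3k^2$ values of $l$, apply (8), and choose $\zeta$ with $3k^3C_k\zeta\le k^{-N}/2$. ∎

### A.5 Proof of Theorem 3

The first point is the usual guarantee of split CP. For the running time, note that $k+1<2\beta$, so $d^{k+1}=o(n^2)$. There are $O(1)$ candidate slopes, and each costs $O(nd^k+d^{k+1}+n\log n)=O(n^3)$.

For the second point, let $f^*(x)=\langle w^*,x\rangle+b^*$ attain $t^*$. Set $t=Q(1-\alpha+5\eta;|Y-f^*(X)|)$ and $t'=t+2/k$. For large $k$, Assumption 1 gives
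$$t'\le t^*+(5L+2)/k. \tag{9}$$

**Step 1: the search finds a good slope.** Hermite tensors of different orders are orthogonal, and $\mathbb E\langle\mathbf H_j(X),A\rangle^2\le\|A\|_F^2$, with equality for symmetric $A$. Bessel's inequality gives $\sum_j\|T_{l,j}\|_F^2\le\mathbb P(\Lambda_w=l)$, so $\operatorname{tr}M(w)\le1$. For unit $u$, we also have
$$\big|\mathbb E[h_j(\langle u,X\rangle)\mathbf 1\{\Lambda_w=l\}]\big|^2\le\|T_{l,j}^\top u\|^2\le u^\top M(w)u. \tag{10}$$

Let $m$ be the batch size, which is of order $n$. Fix $w,l,j$, and write $\Xi=\widehat T-T$ and $\Xi'=\widehat T'-T$. For fixed $A$, $\mathbb E\langle\Xi,A\rangle^2\le\|A\|_F^2/m$. Summing over entries gives $\mathbb E\|\Xi\|_F^2\le d^j/m$ and $\mathbb E\|\Xi A^\top\|_F^2\le d\|A\|_F^2/m$. By independence of the batches,
$$\mathbb E\|\widehat T\widehat T'^\top-TT^\top\|_F^2=\mathbb E\|\Xi T^\top+T\Xi'^\top+\Xi\Xi'^\top\|_F^2\le3\Big(\frac{2d}m+\frac{d^{k+1}}{m^2}\Big)\longrightarrow0 .$$
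Each round uses fresh data, and the number of slopes is bounded. So, with probability tending to one, all computed matrices satisfy $\|\widehat M(w)-M(w)\|_{\rm op}\le\zeta^2/8$. On this event their eigenvalues are at most $2$, and those after the $D$-th are at most $1/D+\zeta^2/8\le\zeta^2/4$.

For a slope $w$, write $w^*-w=Ru$ with $R\ge0$ and $\|u\|=1$. Call $w$ *good* if $R<k^{-2}$ or $u^\top M(w)u\le\zeta^2$. If $w$ is not good, the leading eigenvectors $v_i$ of $\widehat M(w)$ satisfy
$$\tfrac78\zeta^2\le u^\top\widehat M(w)u\le2\sum_{i\le D}\langle u,v_i\rangle^2+\tfrac14\zeta^2 .$$
Hence some $i$ has $|\langle w^*-w,v_i\rangle|\ge R\zeta/(2\sqrt D)\ge\sigma$. One of the children $w\pm\sigma v_i$ then reduces the squared distance to $w^*$ by at least $\sigma^2$.

This cannot happen $J$ times in a row, because $\|w^*\|\le B$. So the list contains a good $w$ with $R\le B$. Fix it, and set $U=Y-\langle w,X\rangle$ and $Z=\langle u,X\rangle$. Then $Y-f^*(X)=U-b^*-RZ$.

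We will find $b$ and $s$ such that
$$\mathbb P(|U-b|\le s)\ge1-\alpha+3\eta,\qquad s\le t'\Big(1+\frac{(1+o_k(1))\,\omega}{\sqrt{\log k}}\Big). \tag{11}$$
If $R<k^{-2}$, take $b=b^*$ and $s=t'$, since $\mathbb P(|Z|>k)\le\eta$. Assume from now on that $R\ge k^{-2}$.

**Step 2: a random intercept.** By (10), Proposition 2 applies to $Z$ and $\Lambda_w$. Use the intervals
$$I_l=\{z:|l/k-b^*-Rz|\le t+1/k\},\qquad I_\infty=\emptyset .$$
If $|Y-f^*(X)|\le t$ and $|U|>k$, then $B|Z|>k-t-B$. This has probability at most $\eta$ for large $k$. Therefore $\mathbb P(Z\in I_{\Lambda_w})\ge1-\alpha+4\eta$.

Write $c_s(z)=\mathbb P(|U-b^*-Rz|\le s)$. Proposition 2 gives the first inequality below. The second follows from it, because two intervals of length $\omega$ have total Gaussian mass at most $\omega$:
$$\mathbb E\,c_{t'+R\omega}(Z')\ge1-\alpha+3\eta,\qquad\mathbb E\,c_{t'}(Z')\ge1-\alpha+3\eta-\omega. \tag{12}$$

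**Step 3: bounding $R$.** If $c_{t'}(z)\ge1-\alpha+3\eta$ for some $z$, then (11) holds with $s=t'$. Suppose not, and let $A=\{z:c_{t'}(z)>1/2\}$.

Any two intervals of $U$-probability above $1/2$ intersect, so $A$ has diameter at most $2t'/R$. Hence $\mathbb P(Z'\notin A)\ge\mathbb P(|Z|>t'/R)$, and
$$\mathbb E\,c_{t'}(Z')\le1-\alpha+3\eta-(\tfrac12-\alpha)\,\mathbb P(|Z|>t'/R).$$
Comparison with (12) yields $\mathbb P(|Z|>t'/R)\le\omega/(\frac12-\alpha)=O(k^{-1/2})$. It follows that $t'/R\ge(1-o_k(1))\sqrt{\log k}$. The first inequality in (12) now gives (11), with $s=t'+R\omega$ and $b=b^*+Rz$ for some $z$.

**Step 4: selection and calibration.** Apply the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality to the residuals of each candidate slope. With probability tending to one, all empirical coverages in the second step of the method are within $\eta$ of their true values. By (11), the minimal empirical QAE is then at most $s$. The selected $\hat f$ therefore satisfies $\mathbb P(|Y-\hat f(X)|\le s)\ge1-\alpha+\eta$.

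The DKW inequality on the calibration batch shows that, with probability tending to one, $\hat t\le s$ and the coverage given the data is at least $1-\alpha-\varepsilon_\beta^2$. Finally, $\omega/\sqrt{\log k}\sim(1+\nu/2)\varepsilon_\beta$, while $1/k=o(\varepsilon_\beta)$ and $t^*\ge1/B$. By (9) and (11), $s\le(1+(1+\nu)\varepsilon_\beta)t^*$ for large $\beta$. ∎

## B Additional result: low-degree tests

By Proposition 1, an efficient set yields a test between $P_0$ and $P_u$. The standard low-degree calculation, as in Damian et al. (2024), shows that low-degree statistics cannot separate these laws at the sample size of Theorem 1.

**Proposition 3.** *Take the laws and parameters of Appendix A.2, with $u$ uniform on the sphere. Let $\Psi$ be a sum of square-integrable terms, each depending on at most $d^\theta$ of the vectors $X_1,\dots,X_n$ and on any of the responses. Then, as $d\to\infty$,*
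$$\big|\mathbb E_u\mathbb E_{P_u^n}\Psi-\mathbb E_{P_0^n}\Psi\big|\le o(1)\sqrt{\mathrm{Var}_{P_0^n}(\Psi)}.$$

*Proof.* The likelihood ratio of the mixture is $\sum_{S\subseteq\{1,\dots,n\}}\ell_S$, where $\ell_S=\mathbb E_u\prod_{i\in S}g_u(X_i,Y_i)$. Under $P_0^n$, integrating $\ell_S$ over any $X_i$ with $i\in S$ gives zero. So the $\ell_S$ are mutually orthogonal, and those with $|S|>d^\theta$ are orthogonal to $\Psi$.

For independent uniform $u,v$ and $m\ge2$, we have $\mathbb E|\langle u,v\rangle|^m\le(m/d)^{m/2}$. With (6), this gives
$$\sum_{1\le|S|\le d^\theta}\mathbb E_0\ell_S^2\le\sum_{j\ge1}\Big(nK\big((k+1)d^{\theta-1}\big)^{(k+1)/2}\Big)^j=O(d^{-3/8}).$$
Cauchy–Schwarz concludes the proof. ∎
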